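# Optimal Congestion Control Under Real-Time Link Capacity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract—** Lavaei, Doyle and Low showed that the dual congestion control algorithm minimizes a natural cost functional, and proposed adding a real-time link capacity constraint to that problem. With the price dynamics left unchanged, this constraint can force the cost to grow linearly with the horizon. This paper therefore gives each link one extra input, which can only raise its price, and solves the resulting problem. For every delay-free network whose initial demand fits the capacities, the constrained minimum equals the unconstrained one and is attained by a decentralized controller. The bound given on the extra input is sharp. For delays of at most $\tau$, with Lipschitz demands, constant gains, a strictly feasible start and $\tau$ small, a decentralized law never overloads a link and comes within $O(\tau)$ of this minimum on a fixed horizon. The estimate can be made uniform in the horizon when the dual function is strongly convex. A two-link example shows that no deterministic causal pricing policy that is safe for uncertain utilities achieves a better order.

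## I. Introduction

Since the work of Kelly, Maulloo and Tan [1] and of Low and Lapsley [2], congestion control has been understood as a distributed method for maximizing total utility. That theory describes the equilibrium of a protocol. It does not prevent a link from being overloaded on the way there.

Lavaei, Doyle and Low [3], [4] brought the transient into the picture. Their main theorem states that the dual algorithm minimizes a cost made of actual and virtual link utilization terms, with the dual function as terminal cost. They suggested that constraints on real-time capacity or buffer size could be imposed on such a problem. No constrained problem is solved in [3], and it is not evident that a solution would be decentralized.

Two other lines of research are relevant. The first characterizes descent dynamics as minimizers of functionals on trajectories. It includes De Giorgi's energy-dissipation principle [5], [6] and the optimal control interpretation of mirror descent [7]. The identity in Lemma 1 below is of De Giorgi's type.

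The second line designs allocation methods that remain feasible while they run [8]–[10]. The closest is the discrete-time method of Turan and Alizadeh [8]. Two of its devices are used here: raising prices faster than they are lowered, and keeping a shrinking safety margin. Sliding modes, which also appear below, were used for rate control in [11]. The guarantees in [8]–[10] concern feasibility, convergence or regret, and do not identify the minimizer of a transient cost.

This paper extends the main theorem of [3] to the constrained problem. Once each link may add a surcharge to its price, a decentralized relay controller attains the minimum found in [3] without ever exceeding a capacity, provided that there are no delays and the initial demand is feasible. The theorem of [3] is the case of zero surcharge. For delays bounded by a small $\tau$, under the assumptions of Section V, the additional cost is $O(\tau)$, and this order is sharp.

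Sections II and III give the model and the constrained problem. Section IV solves the problem, Section V treats delays, and Section VI concludes. The longer proofs are in the appendix.

## II. Preliminaries

Let $\mathcal S$ be a finite set of sources and $\mathcal L$ a set of $N$ links with capacities $c_l>0$. Source $r$ uses a nonempty route $\mathcal L(r)$ of at most $H$ links, and $\mathcal S(l)\neq\emptyset$ is the set of sources using link $l$. Let $R$ be the routing matrix. Rates $\mathbf x$ and prices $\mathbf p\ge0$ give the loads $\mathbf y=R\mathbf x$ and the route prices $\mathbf q=R^T\mathbf p$.

The rate $x_r$ lies in $[0,M_r]$. The utility $U_r$ is increasing, strictly concave and differentiable on $(0,M_r]$, and $U_r(0)$ is its limit, possibly $-\infty$. Let $\mathbf x^*$ maximize $\sum_rU_r(x_r)$ subject to $R\mathbf x\le\mathbf c$. The demand

$$f_r(q):=\arg\max_{0\le v\le M_r}\{U_r(v)-qv\}$$

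is continuous and nonincreasing, and tends to zero as $q\to\infty$. Define the virtual load, the slack and the dual function by

$$\tilde y_l(\mathbf p):=\sum_{r\in\mathcal S(l)}f_r(q_r),\qquad s_l(\mathbf p):=c_l-\tilde y_l(\mathbf p),$$

$$D(\mathbf p):=\max_{\mathbf v}\Big\{\sum_rU_r(v_r)-\mathbf p^T(R\mathbf v-\mathbf c)\Big\}.$$

The following facts are standard [2]. The function $D$ is convex and continuously differentiable, with $\nabla D=\mathbf s$. Its sublevel sets in $\{\mathbf p\ge0\}$ are compact, as one sees by testing with a small positive $\mathbf v$. A vector $\mathbf p^*\ge0$ attains the minimum $D^*$ if and only if

$$s_l(\mathbf p^*)\ge0,\qquad p_l^*\,s_l(\mathbf p^*)=0,\qquad l\in\mathcal L,\tag{1}$$

and the demands at any such $\mathbf p^*$ equal $\mathbf x^*$.

### A. Dual algorithm and its cost functional

Write $(\alpha)_+=\max(\alpha,0)$. Let $(\alpha)^+_p$ equal $\alpha$ if $p>0$ and $(\alpha)_+$ if $p=0$. Given continuous positive gains $h_l$, the dual algorithm is

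$$\dot p_l=h_l(p_l)(y_l-c_l)^+_{p_l},\tag{2}$$

$$x_r=f_r(q_r).\tag{3}$$

Put

$$Y_l(\alpha,p_l):=(\alpha-c_l)\,h_l(p_l)\,(\alpha-c_l)^+_{p_l},\qquad W(\mathbf p):=\sum_lY_l(\tilde y_l(\mathbf p),p_l).$$

Theorem 1 and Corollary 1 of [3] state that, for the system (2) with $\mathbf p(0)=\mathbf p^0$, the controller (3) minimizes

$$J_T^0:=\frac12\int_0^T\Big\{\sum_lY_l(y_l,p_l)+W(\mathbf p)\Big\}dt+D(\mathbf p(T)),\tag{4}$$

and that the minimum is $D(\mathbf p^0)$.

In [3] the demand is written $U_r'^{-1}$, with no bound $M_r$. On a finite horizon, a trajectory with bounded rates along which $U_r'^{-1}(q_r)$ is defined is unaffected by a large enough $M_r$.

## III. Motivation and problem formulation

The real-time capacity constraint is

$$y_l(t)\le c_l\qquad\text{for all } l \text{ and almost all } t.\tag{5}$$

The obvious first attempt is to minimize (4) subject to (2) and (5). It can fail badly.

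*Proposition 1:* Suppose that no minimizer $\mathbf p^*$ of $D$ satisfies $\mathbf p^*\le\mathbf p^0$. Then there is $\eta>0$ such that $J_T^0\ge D^*+\eta T$ for every $T$ and every trajectory obeying (2) and (5).

*Proof:* Under (2) and (5) no price increases, so $0\le\mathbf p(t)\le\mathbf p^0$. The function $W$ is lower semicontinuous and nonnegative. By (1), it vanishes only at minimizers of $D$. Hence it has a positive minimum $2\eta$ on this box. ■

The hypothesis can hold even when the initial demand fits the capacities, as Section IV-A shows. A link must therefore be able to raise its price without first being overloaded. Accordingly, replace (2) by

$$\dot p_l=h_l(p_l)(y_l-c_l)^+_{p_l}+m_l,\qquad m_l\ge0,\tag{6}$$

where the new input $m_l$ is called the *surcharge*. A *process* consists of measurable rates $x_r(t)\in[0,M_r]$, locally integrable surcharges, and absolutely continuous prices $\mathbf p(t)\ge0$ that start at $\mathbf p^0$ and satisfy (6) almost everywhere. Its cost is

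$$J_T:=J_T^0+\int_0^T\sum_l\big(\tilde y_l(\mathbf p)-c_l\big)_+\,m_l\,dt.\tag{7}$$

The added term stops a link with excess demand from lowering $D$ for free. It vanishes when $\mathbf m=0$, and also when the demand fits the capacities. In particular, $J_T$ is exactly the functional of [3] on every process satisfying (3) and (5).

The *constrained problem* is to minimize $J_T$ over all processes satisfying (5). The competitors may be centralized and may know all the utilities.

## IV. Optimal control with capacity constraints

### A. Simple illustrative example

Take two links with $h_1=h_2=1$, $c_1=10$ and $c_2=11$. Source 0 uses both links, and source 1 uses only link 1. Let $M_0=M_1=20$ and

$$U_0'(x)=27-x,\qquad U_1'(x)=24.99-x,\qquad\mathbf p^0=(20,2).$$

While both demands lie in $(0,20)$,

$$s_1=2p_1+p_2-41.99,\qquad s_2=p_1+p_2-16.\tag{8}$$

Thus $\mathbf s(\mathbf p^0)=(0.01,6)$, and the only minimizer of $D$ is $\mathbf p^*=(20.995,0)$. The start is feasible, yet Proposition 1 applies.

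The dual algorithm gives $\dot s_1=-2s_1-s_2$, so it overloads link 1 almost at once. The cause is the falling price of link 2.

Suppose instead that link 1 applies $m_1=s_2/2$ from the moment it becomes full until $p_2$ reaches zero. Then $s_1$ stays at zero and the prices reach $\mathbf p^*$ in finite time. The surcharge acts only while $\partial D/\partial p_1=s_1=0$, which suggests that it costs nothing. Link 1 does not know $s_2$, but a relay driven by its own load produces this value as a sliding mode.

### B. General case

Given numbers $b_l\ge0$, consider the controller

$$x_r=f_r(q_r),\qquad m_l\in\begin{cases}\{0\}&y_l<c_l,\\ [0,b_l]&y_l=c_l,\\ \{b_l\}&y_l>c_l.\end{cases}\tag{9}$$

Each source uses only its route price, and each link only its own load and price. Let

$$K:=\{\mathbf p\ge0:D(\mathbf p)\le D(\mathbf p^0)\},\qquad\hat h_k:=\max_{\mathbf p\in K}h_k(p_k),$$

$$b_l^*:=\max_{r\in\mathcal S(l)}\ \sum_{k\in\mathcal L(r)\setminus\{l\}}\hat h_kc_k.\tag{10}$$

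For constant gains, $b_l^*$ depends on neither the utilities nor $\mathbf p^0$.

*Theorem 1:* Let $\mathbf p^0\ge0$ and $T>0$.

1. Every process has $J_T\ge D(\mathbf p^0)$. For every $\mathbf b\ge0$, the closed loop (6), (9) has a solution on $[0,\infty)$, and every solution has $J_T=D(\mathbf p^0)$.
2. If $\mathbf s(\mathbf p^0)\ge0$ and $\mathbf b\ge\mathbf b^*$, every such solution satisfies $\mathbf y(t)\le\mathbf c$ for all $t\ge0$. It therefore solves the constrained problem, with $J_T=J_T^0=D(\mathbf p^0)$.
3. For every $\mathbf p^0$, the infimum of the constrained problem is $D(\mathbf p^0)$. It is attained if and only if $\mathbf s(\mathbf p^0)\ge0$.
4. Every minimizer of the constrained problem satisfies, almost everywhere,
$$\dot p_l=h_l(p_l)(-s_l)^+_{p_l}+m_l,\qquad s_l\ge0,\qquad m_ls_l=0.\tag{11}$$

With $\mathbf b=0$, part 1 contains Theorem 1 and Corollary 1 of [3]. Part 2 shows that the same minimum can be reached with no overload. Part 4 shows that the structure is forced: optimal prices follow the dual algorithm, corrected only at links whose demand equals capacity. Uniqueness of the trajectory is not claimed.

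The proof is in the appendix. It rests on the following identity.

*Lemma 1:* Let (6) hold for a bounded measurable load signal $\mathbf y(t)$. Then

$$J_T=D(\mathbf p^0)+\int_0^T\sum_le_l\,dt,\qquad e_l:=\begin{cases}\frac12h_l(y_l-\tilde y_l)^2+(s_l)_+m_l&p_l>0,\\ \frac12h_l(-s_l)_+^2&p_l=0.\end{cases}\tag{12}$$

Moreover, $y_l\le c_l$ and $m_l=0$ almost everywhere on $\{t:p_l(t)=0\}$.

*Proof:* Almost everywhere on $\{p_l=0\}$ one has $\dot p_l=0$. Both terms on the right of (6) are nonnegative there, so both vanish. This gives the last assertion.

Now substitute $D(\mathbf p(T))=D(\mathbf p^0)+\int_0^T\sum_ls_l\dot p_l\,dt$ into (7). Where $p_l=0$, link $l$ contributes only $\frac12Y_l(\tilde y_l,0)=e_l$. Where $p_l>0$, it contributes

$$\tfrac12h_l(y_l-c_l)^2+\tfrac12h_ls_l^2+(-s_l)_+m_l+s_l\big(h_l(y_l-c_l)+m_l\big).$$

This equals $e_l$, because $y_l-c_l+s_l=y_l-\tilde y_l$. ■

Buffer limits, also raised in [3], follow at once. Let the physical backlog of link $l$ obey $\dot\beta_l=(y_l-c_l)^+_{\beta_l}$.

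*Corollary 1:* Suppose that $\mathbf s(\mathbf p^0)\ge0$, $\mathbf b\ge\mathbf b^*$ and $\beta_l(0)\le B_l$. Then (9) minimizes $J_T$ subject to $\beta_l(t)\le B_l$ for all $l$ and $t$.

*Proof:* By part 2 of Theorem 1, no backlog grows. By part 1, the cost equals the unconstrained minimum. ■

### C. Convergence proof

The surcharge does not change the limiting allocation.

*Theorem 2:* Fix a minimizer $\mathbf p^*$ of $D$, and let $\rho^2:=\max_{\mathbf p\in K}\sum_l(p_l-p_l^*)^2/h_l(p_l)$. Every solution of (6), (9) satisfies $D(\mathbf p(t))-D^*\le\rho^2/t$ and $\mathbf x(t)\to\mathbf x^*$.

*Proof:* Let $g=D(\mathbf p)-D^*$. Under (9), $m_l>0$ only if $s_l\le0$. Hence

$$\dot g=-W(\mathbf p)+\sum_ls_lm_l\le-W(\mathbf p),\tag{13}$$

and $\mathbf p(t)$ stays in $K$. Convexity gives $g\le\sum_ls_l(p_l-p_l^*)$, where a term with $p_l=0$ is at most $(-s_l)_+p_l^*$. The Cauchy–Schwarz inequality then yields $g^2\le\rho^2W$. Thus $\rho^2\dot g\le-g^2$, which gives $g(t)\le\rho^2/t$.

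Every limit point of $\mathbf p(t)$ therefore minimizes $D$. The rates converge to $\mathbf x^*$ by continuity of the demands. ■

### D. Size of the surcharge

The constant in (10) cannot be lowered in general, even for a centralized controller.

*Proposition 2:* Consider $H\ge2$ links with any capacities and any constant gains. Let one source use all the links, and let each link also carry a single-link source. If $0\le b<b_1^*=\sum_{k\ge2}h_kc_k$, there are quadratic utilities and prices with $\mathbf s(\mathbf p^0)\ge0$ such that, for every $T>0$, no minimizer of the constrained problem has $m_1\le b$ almost everywhere.

*Proof:* Choose $0<\delta<\frac12\min_kc_k$ such that $\Delta:=\sum_{k\ge2}h_k(c_k-2\delta)-b>0$, and choose $\kappa>b/\Delta$. Take $M_r>\max_kc_k$, and demands that are affine near $\mathbf p^0$ as follows:

- The long source has initial demand $\delta$ and slope $-\kappa$.
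- The short source on link 1 has initial demand $c_1-\delta$ and slope $-1$.
- The other short sources have initial demand $\delta$ and slope $-1$.

For large $\mathbf p^0$, these come from increasing quadratic utilities. Initially $s_1=0$ and $s_k=c_k-2\delta>0$ for $k\ge2$.

Suppose that a minimizer has $m_1\le b$. For small $t$, (11) gives $\dot p_1\le b$ and $\dot p_k=-h_ks_k$ for $k\ge2$. Therefore

$$\dot s_1=\dot p_1+\kappa\sum_k\dot p_k\le b-\kappa\Big(\sum_{k\ge2}h_ks_k-b\Big)<0$$

for almost all small $t$. This contradicts $s_1\ge0$. ■

## V. Optimal control with delays

In this section the gains $h_l$ are constants, and the demands are $\kappa$-Lipschitz. The sources follow their demands, but prices and packets arrive late:

$$y_l(t)=\sum_{r\in\mathcal S(l)}f_r\Big(\sum_{k\in\mathcal L(r)}p_k\big(t-d_{lrk}(t)\big)\Big).\tag{14}$$

The delays $d_{lrk}(t)\in[0,\tau]$ are arbitrary measurable functions, $\tau>0$, and $\mathbf p(t)=\mathbf p^0$ for $t\le0$. This covers heterogeneous forward and backward delays, as well as sampling. The cost is still (7). By Lemma 1, $D(\mathbf p^0)$ remains a lower bound for every controller.

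### A. A decentralized link law

Given $A>0$ and $\lambda\ge0$, define

$$\Lambda:=\kappa H\max_l|\mathcal S(l)|,\qquad\epsilon:=2\Lambda H\tau,\qquad a(t):=Ae^{-\lambda t},\qquad\theta(t):=\epsilon a(t).$$

Here $a$ limits how fast a price may fall, and $\theta$ is a safety margin. Link $l$ measures $z_l:=c_l-y_l$ and applies

$$\dot p_l=(\psi_l)^+_{p_l},\qquad\psi_l:=\begin{cases}Ha&z_l\le2\theta,\\ -\min(h_lz_l,a)&z_l\ge3\theta,\end{cases}\tag{15}$$

with $\psi_l$ interpolated linearly in $z_l$ on $[2\theta,3\theta]$.

One part of the next theorem needs an additional hypothesis.

**(SC)** For some $\mu>0$, $D$ is $\mu$-strongly convex on a convex set containing
$$K_1:=\{\mathbf p\ge0:\ \mathbf s(\mathbf p)\ge0,\ D(\mathbf p)\le D(\mathbf p^0)+1\}.$$

This holds if $R$ has full row rank, $M_r>\max_lc_l$, and each $U_r$ is twice continuously differentiable on $(0,M_r]$ with $U_r''<0$ and $U_r'(0+)=\infty$. Logarithmic utilities are an example. Indeed, $K_1$ then lies in a set $\{U_r'(M_r)\le q_r\le Q\text{ for all }r\}$, on which each $f_r'=1/U_r''$ is bounded away from zero.

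*Theorem 3:* Suppose that every entry of $\mathbf s(\mathbf p^0)$ is positive.

1. If $\lambda\tau\le\ln2$ and $\epsilon A\le\min_ls_l(\mathbf p^0)$, then (14), (15) has a unique solution. It satisfies $\mathbf y(t)\le\mathbf c$ for all $t\ge0$, obeys (6) for some $\mathbf m\ge0$, and has $J_T=J_T^0$.
2. If, in addition, $\lambda=0$ and $A=\max_lh_lc_l$, then
$$J_T\le D(\mathbf p^0)+34N\Lambda H^2A^2\,T\,\tau.$$
3. Under (SC), there are positive constants $A,\lambda,C,\tau_0$, independent of $T$ and of the delays, such that for $\tau\le\tau_0$ part 1 applies and
$$J_T\le D(\mathbf p^0)+C\tau\quad\text{for all }T,\qquad\|\mathbf p(t)-\mathbf p^*\|\le Ce^{-\lambda t}.$$

The proof is in the appendix. The law of part 2 is time-invariant, and its parameters depend on the utilities only through $\kappa$. In part 3 the links share a clock, and $A$ and $\lambda$ are chosen offline from the network data.

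### B. A matching lower bound

Without the constraint, delay costs only $O(\tau^2)$ on a fixed horizon. Indeed, under (2) and (14) prices move at bounded speed, so $y_l-\tilde y_l=O(\tau)$, and Lemma 1 gives $e_l\le\frac12h_l(y_l-\tilde y_l)^2$. With the constraint and uncertain utilities, a first-order loss can be unavoidable.

Take the network of Section IV-A, with $x_r(t)=f_r(q_r(t))$ and $\mathbf y(t)=R\mathbf x(t-\tau)$. Let $\mathcal U$ be the set of pairs of smooth increasing utilities on $[0,20]$ that satisfy $-1\le U_r''\le-\frac12$ and give the same demands at $\mathbf p^0$ as in that example.

A *pricing policy* is a deterministic rule that determines the prices up to time $t$ from all the individual rates up to time $t-\tau$. It may be centralized. It is *safe* if, for every member of $\mathcal U$, the resulting prices obey (6) with some $\mathbf m\ge0$ and $\mathbf y(t)\le\mathbf c$ for all $t\ge0$.

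*Theorem 4:* Let $0<\tau\le10^{-3}$ and $T\ge0.1$. For the utilities of Section IV-A, every safe pricing policy has

$$J_T\ge D(\mathbf p^0)+10^{-5}\,\tau.$$

The proof is in the appendix. The idea is that a route price cannot enter an untested range unless some capacity is left spare, and a surcharge applied while capacity is spare is paid for in (12).

For small $\tau$, the law in part 2 of Theorem 3 with $\kappa=2$ is a safe policy. Hence the least excess cost in this example is $\Theta(\tau)$ on any fixed horizon $T\ge0.1$, and a decentralized law attains that order.

## VI. Conclusions

The optimal control problem behind the dual algorithm can be solved under a real-time capacity constraint once links may raise their prices before they are overloaded. Without delays, and from feasible initial prices, the constraint leaves the minimum unchanged and an optimal controller is decentralized. With small delays, under the assumptions of Section V, the additional cost is at most of first order in the delay, and this order cannot be improved when the utilities are uncertain.

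## Appendix

### Proof of Theorem 1

*Part 1.* The lower bound follows from Lemma 1, since $e_l\ge0$. Along a solution of (6), (9), one has $\mathbf y=\tilde{\mathbf y}$ and $(s_l)_+m_l=0$. Almost everywhere on $\{p_l=0\}$, Lemma 1 gives $\tilde y_l=y_l\le c_l$. Thus every $e_l$ vanishes, and $J_T=D(\mathbf p^0)$.

Existence uses the following result [12, §7]. If $F$ is upper semicontinuous on $\mathbb R^N$ with nonempty compact convex values, then $\dot{\mathbf p}\in F(\mathbf p)$ has a solution from every initial point, and a solution can be continued as long as it stays bounded.

For $\mathbf p\in\mathbb R^N$, let $\boldsymbol\pi$ be its componentwise positive part, and put $v_l=-h_l(\pi_l)s_l(\boldsymbol\pi)$. Let $F_l(\mathbf p)$ be the sum of the set in (9), evaluated at $y_l=\tilde y_l(\boldsymbol\pi)$, and the set

$$\{v_l\}\ \text{ if }p_l>0,\qquad[v_l,(v_l)_+]\ \text{ if }p_l=0,\qquad\{(v_l)_+\}\ \text{ if }p_l<0.$$

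The product $F=\prod_lF_l$ is locally bounded and has a closed graph and nonempty compact convex values, so the result applies. Since $F_l\subset[0,\infty)$ when $p_l<0$, solutions remain nonnegative.

Where $p_l>0$, set $m_l=\dot p_l-v_l$. Almost everywhere on $\{p_l=0\}$ one has $0=\dot p_l\in F_l$, which forces $v_l\le0$; set $m_l=0$ there. In both cases (6) and (9) hold. By the computation (13), the solution stays in the compact set $K$, so it exists for all $t\ge0$.

*Part 2.* Suppose that $s_l(t_1)<0$. By continuity there is $t_0<t_1$ with $s_l(t_0)=0$ and $s_l<0$ on $(t_0,t_1]$. On this interval $\dot p_l\ge b_l$. For every other link, $y_k\ge0$ and $\mathbf p\in K$ give $\dot p_k\ge-\hat h_kc_k$. By (10), $\dot q_r\ge0$ for every $r\in\mathcal S(l)$. The demands are nonincreasing, so $s_l(t_1)\ge s_l(t_0)=0$, a contradiction.

*Part 3.* If $\mathbf s(\mathbf p^0)\ge0$, part 2 applies. Otherwise $s_l<0$ on an initial time interval for some $l$. Under (5), $e_l>0$ almost everywhere on that interval, so the value $D(\mathbf p^0)$ is not attained.

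To approach this value, visit the links in turn. Whenever $s_l<0$, raise $p_l$ with the other prices fixed until $s_l$ first reaches zero. This requires a finite increase, because the demands tend to zero. Raising a price reduces no slack, so the resulting path ends at a point with $\mathbf s\ge0$.

Traverse this path in a short time $\delta$, with $\mathbf x=0$. Take $m_k=\dot p_k+h_kc_k$ where $p_k>0$, and $m_k=0$ elsewhere. The link being raised has $(s_l)_+=0$, and all other terms in (12) are bounded independently of $\delta$. Continuing from the endpoint as in part 2 gives $J_T=D(\mathbf p^0)+O(\delta)$.

*Part 4.* By part 3 and Lemma 1, a minimizer has $e_l=0$ almost everywhere. Where $p_l>0$, this gives $\tilde y_l=y_l\le c_l$ and $s_lm_l=0$. Where $p_l=0$, it gives $s_l\ge0$, while $\dot p_l=m_l=0$. These are the relations (11). ■

### Proof of Theorem 3

*Part 1.* Equation (15) says that

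$$p_l(t)=\xi_l(t)+\max_{0\le u\le t}(-\xi_l(u))_+,\qquad\xi_l(t)=p_l^0+\int_0^t\psi_l\,du.$$

The map $\xi_l\mapsto p_l$ is Lipschitz in the supremum norm. The function $\psi_l$ is bounded and Lipschitz in $z_l$, and $z_l$ is Lipschitz in the price history. Picard iteration therefore gives a unique global solution.

Every price satisfies $-a\le\dot p_k\le Ha$. Since $e^{\lambda\tau}\le2$, a price varies by at most $2H\tau a(t)$ during $[t-\tau,t]$. Hence

$$|z_l(t)-s_l(t)|\le\theta(t).\tag{16}$$

Next, $s_l\ge\theta$ at all times. Otherwise there is an interval $(t_0,t_1]$ on which $s_l<\theta$, with equality at $t_0$. There $z_l<2\theta$ by (16), so $\dot p_l=Ha$ and $\dot q_r\ge0$ for all $r\in\mathcal S(l)$. Thus $s_l(t_1)\ge s_l(t_0)=\theta(t_0)\ge\theta(t_1)$, a contradiction. It follows from (16) that $z_l\ge0$, which is the capacity constraint.

Set $m_l=\psi_l+h_lz_l$ where $p_l>0$, and $m_l=0$ elsewhere. Then (6) holds almost everywhere. The quantity $\psi_l+h_lz_l$ is nonnegative for $0\le z_l\le2\theta$ and for $z_l\ge3\theta$, and it is affine in between. So $\mathbf m\ge0$. Finally, $\mathbf s\ge0$ gives $J_T=J_T^0$.

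*Part 2.* Suppose that $\epsilon h_l\le1$ for all $l$, and consider a time at which

$$h_lz_l\le a\quad\text{for every link with }p_l>0.\tag{17}$$

If $p_l=0$, then $e_l=0$. If $p_l>0$ and $z_l\ge3\theta$, then $m_l=0$. If $p_l>0$ and $z_l<3\theta$, then $s_l\le4\theta$ and $m_l\le Ha+3h_l\theta$. In all cases (16) gives

$$e_l\le\tfrac12h_l\theta^2+4\theta(Ha+3h_l\theta)\le17H\epsilon a^2.\tag{18}$$

With the parameters of part 2, $\epsilon h_lc_l\le\epsilon A\le s_l(\mathbf p^0)\le c_l$, so $\epsilon h_l\le1$. Also (17) always holds, because $z_l\le c_l$. Summing and integrating (18) proves part 2.

*Part 3.* Let $g=D(\mathbf p)-D^*$. All minimizers of $D$ lie in $K_1$, so $\mathbf p^*$ is unique. For $\mathbf p\in K_1$,

$$\frac\mu2\|\mathbf p-\mathbf p^*\|^2\le g\le\frac1{2\mu}\sum_{l:\,p_l>0}s_l^2.\tag{19}$$

The left inequality follows from (SC) and (1). For the right one, start from $g\le\mathbf s^T(\mathbf p-\mathbf p^*)-\frac\mu2\|\mathbf p-\mathbf p^*\|^2$. Drop the nonpositive terms $s_l(p_l-p_l^*)$ with $p_l=0$, and complete the square.

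Let $h_-$ and $h_+$ be the smallest and largest gains. Let $\sigma$ be the smallest positive entry of $\mathbf s^*:=\mathbf s(\mathbf p^*)$, or $1$ if there is none. Put

$$\lambda=\tfrac12h_-\mu,\qquad B=g(0)+1,\qquad C_1=\sqrt{2B/\mu}.$$

Choose $T_1\ge0$ with $\Lambda C_1e^{-\lambda T_1}\le\sigma/2$, and set

$$T_2=T_1+\frac{4C_1}{h_-\sigma},\qquad A=\max\Big\{2h_+\Lambda C_1,\ e^{\lambda T_2}\max_lh_lc_l\Big\}.$$

None of these constants depends on $\tau$. Choose $\tau_0$ so that, for $\tau\le\tau_0$, the conditions of part 1 hold together with

$$\epsilon h_+\le\tfrac12,\qquad\epsilon A\le\sigma/8,\qquad16NH\epsilon A^2\le\lambda/2.$$

Let $I$ be the largest interval starting at $0$ on which $g(t)\le Be^{-2\lambda t}$. On $I$ one has $\mathbf p\in K_1$, and (19) gives

$$\|\mathbf p-\mathbf p^*\|\le C_1e^{-\lambda t},\qquad|s_l-s_l^*|\le\Lambda C_1e^{-\lambda t}.$$

Condition (17) holds throughout $I$, for the following reasons.

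- For $t\le T_2$, every link has $h_lz_l\le h_lc_l\le a$.
- If $s_l^*=0$, then $h_lz_l\le h_l\Lambda C_1e^{-\lambda t}+h_l\epsilon a\le a$.
- If $s_l^*>0$, then $p_l^*=0$ and $p_l\le C_1$. For $t\ge T_1$ in $I$, $z_l\ge\sigma/2-\theta\ge3\sigma/8\ge3\theta$, so $\psi_l<0$. If also $t\le T_2$, then $\psi_l=-h_lz_l\le-h_-\sigma/4$. Hence $p_l(t)=0$ for all $t\ge T_2$ in $I$.

Now consider a time in $I$ and a link with $p_l>0$. If $z_l\ge3\theta$, then $\dot p_l=-h_lz_l$ and $z_l\ge\frac34s_l$. Otherwise $0\le s_l\le4\theta$ and $\dot p_l\le Ha$. In both cases

$$s_l\dot p_l\le-\tfrac34h_ls_l^2+16H\epsilon a^2.$$

Summing and using (19) yields $\dot g\le-3\lambda g+\frac\lambda2e^{-2\lambda t}$ almost everywhere on $I$. Therefore $e^{2\lambda t}g(t)\le\max\{g(0),\frac12\}<B$ on $I$. By continuity, $I=[0,\infty)$.

This proves the exponential convergence. It also shows that (18) holds for all time, so $J_T-D(\mathbf p^0)\le17N\Lambda H^2A^2\tau/\lambda$ for every $T$. ■

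### Proof of Theorem 4

By Lemma 1 it suffices to take $T=0.1$. Suppose that $J_T-D(\mathbf p^0)\le E:=10^{-5}\tau$, so that $E\le10^{-8}$. Unless stated otherwise, all signals refer to the utilities of Section IV-A.

*Step 1: a small cost forces a small slack.* Safety gives $s_l(t)=z_l(t+\tau)\ge0$. Since $\dot p_l\ge-c_l$, one has $p_1\ge19$ and $p_2\ge0.9$ on $[0,T]$. Thus $\dot p_l=m_l-z_l$, and Lemma 1 gives

$$\int_0^T\omega\,dt\le E,\qquad\omega:=m_1s_1+m_2s_2.$$

Also $s_2=1+s_1+x_1\ge1+s_1$. Hence $z_2\ge1$ and $\int_0^Tm_2\,dt\le E$, so

$$p_2(t')\le p_2(t)-(t'-t)+E,\qquad0\le t\le t'\le T.\tag{20}$$

As long as $p_1\le22$, formula (8) applies, and $\dot s_1=2m_1+m_2-2z_1-z_2$. Consequently

$$\dot s_1\ge-31,\qquad s_1\dot s_1+s_1\le2\omega.\tag{21}$$

The second inequality gives $s_1^2\le10^{-4}+4E$. At $p_1=22$, formula (8) would give $s_1>2$. So $p_1<22$, and (21) holds on all of $[0,T]$.

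There is a time in $[0,0.05]$ at which $s_1\le\sqrt E$. Otherwise, dividing the second inequality in (21) by $s_1$ and integrating would give $s_1(0.05)\le0.01+2\sqrt E-0.05<0$. Integrating that inequality from such a time yields

$$\int_{0.05}^{0.1}s_1\,dt\le\tfrac52E,\qquad s_1\le\sqrt{5E}\ \text{ on }[0.05,0.1].\tag{22}$$

*Step 2: safety forces slack at untested prices.* Let $q=p_1+p_2$ and $\underline q(t)=\min_{u\le t}q(u)$. The claim is that

$$s_1(t)\ge\underline q(t-\tau)-q(t),\qquad0\le t\le T.\tag{23}$$

Fix $t$ and $\delta>0$. Choose a smooth $\phi$ that vanishes on $(-\infty,0]$ and satisfies $0\le\phi'\le1$ and $\phi(v)\ge v-\delta$. Replace the demand of source 0 by

$$v\mapsto27-v+\phi\big(\underline q(t-\tau)-v\big),$$

truncated to $[0,20]$. Before truncation, this function has slope in $[-2,-1]$, and its inverse at $x$ is at least $27-x$. Taking that inverse as the marginal utility defines a member of $\mathcal U$.

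The new demand agrees with the old one at every price $q(u)$ with $u\le t-\tau$. By induction over intervals of length $\tau$, the policy produces the same prices on $[0,t]$ in both cases. Safety of link 1 at time $t+\tau$ for the new demand requires $\phi(\underline q(t-\tau)-q(t))\le s_1(t)$. Letting $\delta\to0$ proves (23).

*Step 3: the two estimates conflict.* Let $n=\lceil0.04/\tau\rceil$ and $t_k=0.05+k\tau$. Then $n\le0.041/\tau$ and $t_{n+1}\le T$. For $0\le k<n$, put $\Delta_k=\underline q(t_k)-\underline q(t_{k+1})$. Since $\dot q\ge-21$, one has $0\le\Delta_k\le21\tau$.

By (8), $2q=s_1+p_2+41.99$. Together with $s_1\ge0$, (20) and (22), this gives

$$2\underline q(t_0)\ge p_2(t_0)-E+41.99,$$

$$2\underline q(t_n)\le\sqrt{5E}+p_2(t_0)-0.04+E+41.99.$$

Hence $\sum_k\Delta_k\ge0.019$.

If $\Delta_k>0$, choose $u\in[t_k,t_{k+1}]$ with $q(u)=\underline q(t_{k+1})$. Since $u-\tau\le t_k$, (23) gives $s_1(u)\ge\Delta_k$. The first inequality in (21) then implies

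$$\int_{t_k}^{t_{k+2}}s_1\,dt\ge\int_0^{\Delta_k/31}(\Delta_k-31v)\,dv=\frac{\Delta_k^2}{62}.$$

This bound is trivial when $\Delta_k=0$. Almost every time lies in at most two of the intervals $[t_k,t_{k+2}]$. By (22) and the Cauchy–Schwarz inequality,

$$5E\ge\frac1{62}\sum_k\Delta_k^2\ge\frac{0.019^2}{62\cdot0.041}\,\tau>10^{-4}\tau.$$

This contradicts $E=10^{-5}\tau$. ■
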